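\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
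\newcommand{\Reg}{\mathrm{Reg}^{\mathrm{mix}}}
\newcommand{\Von}{V^{\mathrm{on}}}

\title{The Minimax Regret of Joint Online Configuration Selection\\ and Admission Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of the two-layer problem of Shen, Xu, Glynn, Ye and Jaillet (2026). In each of $T$ periods, a learner picks one of $K$ configurations, sees a request from that configuration's unknown distribution, and admits or rejects it under $d$ hard budgets. Let $V\le T$ be the value of the switching-aware fluid oracle in units of the largest reward, and let $B$ be the smallest budget in units of the largest request. For $K\ge2$ and $B\le T/2$, the minimax regret is, up to absolute constants,
\[
\min\Bigg\{V,\ \sqrt{KV}+V\sqrt{\frac{\log(1+dB/V)}{B}}\Bigg\}.
\]
The previous bound was of order $\sqrt{KT\log T}$, with a coefficient polynomial in $d$ and $T/B$.

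The rate is attained by \textbf{Ada-BP-INF}, which combines barrier prices with a bandit algorithm. It does not know $V$, solves no linear programs, and needs no continuity assumption on rewards. The matching lower bound holds even when the oracle is replaced by the \textbf{best online policy that knows the distributions}.
\end{abstract}

\section{Introduction}

A system with limited resources can often influence which requests it receives, as well as decide which of them to serve. A serving platform sets a quantization level before it sees a job, and an airline opens a fare class before it sees a customer. In both cases the effect of the first choice must be learned, and the second choice spends a budget that has to last for the whole horizon.

\citet{shen2026} model this by $K$ configurations with unknown distributions over reward--resource pairs. They introduce a fluid oracle that may mix configurations, and prove that their algorithm SP-UCB--OLP has regret at most
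\begin{equation}\label{eq:old}
C_1\alpha\sqrt{KT\,d\log T}+C_2\sqrt{T\log T}+KR_{\max}
\end{equation}
against it, provided that rewards are conditionally continuous (their Theorem~9). Here $\alpha\ge1$, and $C_1,C_2$ depend on $d$, on the reward and consumption bounds $R_{\max},A_{\max}$, and on the per-period budget $\bb$. With $\kappa=b_{\min}/A_{\max}$, their proof gives a leading term of order $R_{\max}\kappa^{-1}d^{3/2}\sqrt{KT\log T}$. The cost of exploring configurations is thus multiplied by both the number and the scarcity of the resources.

We show that the costs of the two layers add, and we find the exact order of each. Take $R_{\max}=1$, let $V$ be the total value of the oracle, and let $B=\kappa T$. The resources affect the regret only through the \emph{effective dimension}
\[
D(V)=\frac VB\log\Big(1+\frac{dB}{V}\Big)\le d .
\]

\paragraph{Main Contributions.}
\begin{enumerate}[leftmargin=*]
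\item \textbf{Optimal regret without knowing the oracle value.} One algorithm has regret $O(\sqrt{(K+D(V))V})$ on every instance, with an absolute constant (Theorem~\ref{thm:main}). Compared with \eqref{eq:old}, the factor $\sqrt{\log T}$ is removed and $T$ is replaced by $V$. The exploration term $\sqrt{KV}$ involves neither $d$ nor the budgets. At fixed $\kappa$, the dependence on $d$ falls from polynomial to $\sqrt{\log d}$. The continuity assumption is dropped.

\item \textbf{Matching lower bound in all parameters.} For $K\ge2$ and $B\le T/2$, this bound, capped at $V$, cannot be improved by more than an absolute constant factor (Theorem~\ref{thm:lower}). The lower bound compares the learner with an online policy that knows the distributions. It therefore measures the cost of learning, and does not come from slack in the fluid relaxation.

\item \textbf{Separation from bandits with knapsacks.} Without the option to reject, regret of order $\min\{V,V\sqrt{K/B}\}$ is unavoidable \citep{bks2018}. With that option, no term couples $K$ and $B$, and a $1-o(1)$ fraction of $V$ can be attainable even when $K$ is much larger than $B$ (Remark~\ref{rem:regimes}).
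\end{enumerate}

\section{Related Work}

\paragraph{Bandits with knapsacks (BwK).}
\citet{bks2018} show that the regret of BwK is $\min\{V,\sqrt{KV}+V\sqrt{K/B}\}$ up to logarithmic factors. \citet{immorlica2022} solve BwK by letting an adversarial bandit algorithm play against a learner of dual prices. \citet{braverman2026} obtain tight bounds against well-paced experts with adversarial inputs and full information, which is a different benchmark and feedback model.

\paragraph{Online linear programming (OLP).}
The case $K=1$ is OLP. With large budgets, the optimal competitive ratio is $1-\Theta(\sqrt{\log(1+d)/B})$ \citep{kleinberg2005,awy2014,kesselheim2014,ad2015,gm2016,djsw2019}. Dual mirror descent has $O(\sqrt T)$ regret with a coefficient that depends on $\bb$ \citep{balseiro2023}. Logarithmic or constant regret is possible under regularity or finite-support assumptions \citep{liye2022,lizhang2026,lyu2026}, which we do not make. Our lower bound borrows the hypercube of resources from \citet{awy2014} and \citet{djsw2019}, and the rare requests of intermediate value from the former. Those lower bounds are stated against offline or fluid benchmarks.

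\paragraph{Source selection and potential functions.}
Apart from \citet{shen2026}, the closest work is that of \citet{molina2023}. They choose a data source by running EXP3 on a priced surplus and then admit by a threshold. Their regret is $O(\sqrt{KT\log K})$ for a fixed Lipschitz fairness penalty, with no hard budgets. We use the same division of labor between the layers. Our first layer is a variant of the implicitly normalized forecaster (INF) of \citet{ab2010}, who also prove bounds that scale with the gain of the best arm. Admission by greedy comparison with a potential appears in \citet{djsw2019}. Prices that rise steeply near an empty inventory appear in interior-point bin packing \citep{gr2020} and mirror backpressure \citep{kq2019}.

\paragraph{Our positioning.}
Standard dual updates in this template give bounds that scale with the horizon and deteriorate as $b_{\min}\to0$. To reach the optimal rate we use a potential that interpolates between exponential prices and a logarithmic barrier. We tune it in phases of doubling length, a familiar device in OLP \citep{awy2014,djsw2019}. Our phases do not estimate a linear program. Each one simulates the algorithm itself and is analyzed at a stopping time.

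\section{Model}

\paragraph{Two-layer decision model.}
We follow \citet{shen2026}. The horizon $T$, the configurations $\Theta=\{1,\dots,K\}$ and the budget vector $\bB=T\bb\in(0,\infty)^d$ are known. In period $t$ a policy $\pi$, possibly randomized, picks $\theta_t\in\Theta$, sees a request $(r_t,\ba_t)\in\R_+\times\R_+^d$, and fixes $x_t\in\{0,1\}$. It must keep $\sum_t\ba_tx_t\le\bB$ almost surely, and it earns $R_T^\pi=\sum_tr_tx_t$. We write $\cF_t$ for the history through period $t$.

\subsection{Assumptions}

\begin{assumption}[Independent requests]\label{as:iid}
Given $\cF_{t-1}$ and $\theta_t=\theta$, the request has an unknown law $\cD_\theta$ that depends only on $\theta$.
\end{assumption}

\begin{assumption}[Known ranges]\label{as:range}
Almost surely $r\le R_{\max}$ and $\|\ba\|_\infty\le A_{\max}$, for known $R_{\max}\in(0,\infty)$ and $A_{\max}\in(0,\infty]$.
\end{assumption}

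Both assumptions hold throughout. All parameters, including $\bb$, may depend on $T$. We rescale so that $R_{\max}=1$, and we describe a request by the fractions $u_i=a_i/B_i$ of the budgets that it uses. The constraint becomes $\sum_t\bu_tx_t\le\one$, and
\[
0\le u_i\le 1/B,\qquad\text{where } B:=\min_iB_i/A_{\max}.
\]
The value $B=0$ means that no bound on consumption is available.

\section{Fluid Oracle and Effective Dimension}

\subsection{Benchmarks}

Let $\Delta_K$ be the probability simplex. The total value of the switching-aware fluid oracle is
\begin{equation}\label{eq:fluid}
V:=T\,V^{\mathrm{mix}}(\bb)=\sup\Big\{T\sum_\theta w_\theta\E_\theta[r\,x_\theta(r,\bu)]\ \Big|\ T\sum_\theta w_\theta\E_\theta[\bu\,x_\theta(r,\bu)]\le\one\Big\},
\end{equation}
where $\bw\in\Delta_K$ and each $x_\theta$ is a measurable map into $[0,1]$. The regret of a policy is $\Reg_\pi(T):=V-\E[R_T^\pi]$. For $\bp\in\R_+^d$, let $g_\theta(\bp):=\E_\theta[(r-\langle\bp,\bu\rangle)_+]$. We need two standard properties of the oracle.

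\begin{lemma}[Oracle inequalities]\label{lem:oracle}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item If $(\bw,\{x_\theta\})$ is feasible in \eqref{eq:fluid} with value $v$, then $\sum_\theta w_\theta g_\theta(\bp)\ge(v-\|\bp\|_1)/T$ for all $\bp\in\R_+^d$.
\item Let $\gamma>0$. If a policy stops at a stopping time $\tau\le\gamma T$ and satisfies $\sum_{t\le\tau}\bu_tx_t\le\gamma\one$, then its expected reward is at most $\gamma V$.
\end{enumerate}
\end{lemma}

Let $\Von$ be the supremum of $\E[R_T^\pi]$ over feasible online policies that know $\cD_1,\dots,\cD_K$. Part (ii) with $\gamma=1$ gives $\Von\le V$, which is Theorem~8 of \citet{shen2026}.

\subsection{Effective Dimension}

\begin{example}[A small budget need not make exploration expensive]
Let $d=1$ and $r=1$, and let $a$ be Bernoulli with a mean in $[B/T,2B/T]$ that depends on the configuration. If admission were compulsory, the choice of configuration could change the total reward by a factor of two, and only about $B$ costly requests would be available to compare $K$ means. With admission control, rejecting every costly request earns at least $T-2B$ in expectation.
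\end{example}

More generally, a threshold rule admits only requests with $p_iu_i\le1$, so a high price limits the size of admitted requests whatever the value of $B$. The following quantity accounts for both limits on size. For $v>0$, define
\[
D(v):=\frac vB\log\Big(1+\frac{dB}v\Big),
\]
with $D(v):=d$ if $B=0$. Set $D(0):=0$.

\begin{lemma}[Properties of the effective dimension]\label{lem:D}
The function $D$ is nondecreasing and $D(v)\le d$. If $B>0$, then $D(v)\le1+(v/B)\log(1+d)$. If $v>0$ and $\eps^2\ge D(v)/v$, then $d\,e^{-\eps^2B}\le D(v)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:oracle}.

\section{Algorithm: BP-INF}

The algorithm holds an inventory of each resource and releases the budget into it at a constant rate. A request is charged a \emph{toll}, equal to the increase in a potential that admitting it would cause. It is admitted when its reward exceeds the toll. The excess lies in $[0,1]$ however high the prices are, and it is the gain passed to the bandit algorithm that selects configurations.

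\subsection{Barrier Prices}

Fix an accuracy $\eps\in(0,1/4]$ and let $\lambda:=\max\{\eps B,1/\eps\}$. Define
\[
\phi(q):=\begin{cases}-\eps^{-1}\log(1-e^{-\lambda q}),&q>0,\\+\infty,&q\le0,\end{cases}
\qquad \Phi(\bq):=\sum_{i=1}^d\phi(q_i).
\]
On $(0,\infty)$ the function $\phi$ is positive, decreasing and convex. The marginal price at inventory $q$ is
\[
-\phi'(q)=\frac{\lambda}{\eps(e^{\lambda q}-1)}.
\]
It decays exponentially when $\lambda q$ is large, which gives the logarithmic dependence on $d$. It behaves like $1/(\eps q)$ when $\lambda q$ is small, which protects the last of the inventory without a stopping rule. The additive loss at accuracy $\eps$ will be
\[
\Psi(\eps):=\frac{2K+5d\,e^{-\eps^2B}}{\eps},
\]
which we define for all $\eps>0$.

\subsection{Algorithm Details}

\begin{algorithm}[ht]
\caption{BP-INF$(\eps)$}\label{alg:fixed}
\begin{algorithmic}[1]
\STATE $\eta\gets\eps/\sqrt K$; \ $\beta\gets(1-\eps)/T$; \ $\bs_0\gets\eps\one\in\R^d$; \ $\bG_0\gets\mathbf 0\in\R^K$
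\FOR{$t=1,2,\dots$ (at most $T$ periods)}
\STATE $\bq_t\gets\bs_{t-1}+\beta\one$
\STATE Find $\nu_t>\max_\theta G_{t-1,\theta}$ such that the numbers $z_{t,\theta}:=[\eta(\nu_t-G_{t-1,\theta})]^{-2}$ sum to $1$\label{line:nu}
\STATE Draw $\theta_t$ with probabilities proportional to $\omega_{t,\theta}:=z_{t,\theta}+\eta\sqrt{z_{t,\theta}}$
\STATE Observe $(r_t,\bu_t)$ and compute the toll $c_t\gets\Phi(\bq_t-\bu_t)-\Phi(\bq_t)\in[0,\infty]$
\STATE $x_t\gets\one\{r_t>c_t\}$; \ $\bs_t\gets\bq_t-x_t\bu_t$; \ $y_t\gets(r_t-c_t)_+$
\STATE $G_{t,\theta}\gets G_{t-1,\theta}+\one\{\theta=\theta_t\}\,y_t/\omega_{t,\theta}$ for each $\theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fixed} stores $O(K+d)$ numbers. Each period takes $O(K+d)$ operations plus the solution of one scalar equation in line~\ref{line:nu}. That equation has a unique root, since the sum decreases continuously from $\infty$ to $0$. An admitted request has a finite toll, so $\bs_t>\mathbf 0$ at all times. Hence, for $n\le T$,
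\begin{equation}\label{eq:feasible}
\sum_{t\le n}\bu_tx_t\le(\eps+n\beta)\one\le\one .
\end{equation}

The best accuracy depends on $V$, and Algorithm~\ref{alg:ada} searches for it by \emph{trials}. A trial runs a fresh copy of Algorithm~\ref{alg:fixed}, which selects configurations and updates its state as usual. Its admissions are only recorded, and every request is in fact rejected. All copies use the original parameters $T$ and $B$. Trials consume nothing, so Algorithm~\ref{alg:ada} is feasible by \eqref{eq:feasible}.

\begin{algorithm}[ht]
\caption{Ada-BP-INF}\label{alg:ada}
\begin{algorithmic}[1]
\FOR{$j=0,1,\dots$ as long as $\eps_j:=2^j/T\le1/8$}
\STATE Run a trial of BP-INF$(\eps_j)$ until its recorded reward is at least $\Psi(\eps_j)$ or $2^j$ periods have passed
\IF{the recorded reward is at least $\Psi(\eps_j)$}
\STATE Run a fresh copy of BP-INF$(\eps_j)$ with real admissions for all remaining periods, and stop
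\ENDIF
\ENDFOR
\STATE Reject all remaining requests
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

\begin{theorem}[Fixed accuracy]\label{thm:fixed}
For $\eps\in(0,1/4]$ and every stopping time $\tau\le T$, Algorithm~\ref{alg:fixed} satisfies
\begin{equation}\label{eq:fixed}
\E\Big[\sum_{t\le\tau}r_tx_t\Big]\ge(1-4\eps)\,V\,\frac{\E[\tau]}T-\Psi(\eps).
\end{equation}
In particular, given any positive $v\ge V$ (for instance $v=T$), the choice $\eps=\min\{1/4,\sqrt{(K+D(v))/v}\}$ has regret at most $9\sqrt{(K+D(v))v}$.
\end{theorem}

\begin{theorem}[Main Theorem: regret with unknown oracle value]\label{thm:main}
On every instance satisfying Assumptions~\ref{as:iid} and~\ref{as:range}, Algorithm~\ref{alg:ada} respects the budgets almost surely and has
\[
\Reg(T)\le\min\Big\{V,\ 320\sqrt{\big(K+D(V)\big)V}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The reward of Algorithm~\ref{alg:fixed} is the sum of its gains $y_t$ and its tolls. The tolls cover the released budget, valued at marginal prices, up to the initial potential. The gains compete with the surplus of the oracle's mixture at slightly higher prices. Lemma~\ref{lem:oracle}(i) combines the two into \eqref{eq:fixed}. For Algorithm~\ref{alg:ada}, Lemma~\ref{lem:oracle}(ii) shows that a trial with too small an $\eps_j$ rarely succeeds, and \eqref{eq:fixed} shows that a trial with too large an $\eps_j$ rarely fails. Appendix~\ref{app:upper} proves both theorems in full.
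\end{proof}

\section{Matching Lower Bound}

\begin{theorem}[Lower bound against the informed online policy]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $d\ge1$, $0<B\le T/2$ and $0<v\le T$. Let $R_{\max}=A_{\max}=1$ and let every budget equal $B$. For every policy $\pi$, which may depend on all these parameters, there is an instance with $V\le v$ on which
\[
\Reg_\pi(T)\ \ge\ \Von-\E[R_T^\pi]\ \ge\ c\,\min\Big\{v,\sqrt{\big(K+D(v)\big)v}\Big\}.
\]
The instance can be chosen so that the law of $r$ given $\ba$ is continuous.
\end{theorem}

\begin{proof}[Proof sketch]
The term in $K$ comes from an ordinary bandit instance. For the term in $D(v)$, we form $m$ groups of $2^\ell$ resources. Each group hides $\ell$ signs, which determine the resource that binds. Each sign also determines whether a rare type of request should be admitted, and it cannot be inferred during a constant fraction of the horizon. An informed policy makes these decisions correctly, and it uses filler requests to keep the binding resources on schedule. The full proof is in Appendix~\ref{app:lower}.
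\end{proof}

Since $D$ is nondecreasing, Theorems~\ref{thm:main} and~\ref{thm:lower} give the following.

\begin{corollary}[Minimax regret]
For the parameters of Theorem~\ref{thm:lower}, the minimax regret over instances with $V\le v$ is $\Theta(\min\{v,\sqrt{(K+D(v))v}\})$, whether the benchmark is $V$ or $\Von$. Algorithm~\ref{alg:ada} attains it for all $v$ at once. In the original units, with $\kappa=b_{\min}/A_{\max}\le1/2$ and no restriction on $V$, the minimax regret is
\[
\Theta\Bigg(R_{\max}\min\Bigg\{T,\ \sqrt{\Big(K+\frac{\log(1+d\kappa)}{\kappa}\Big)T}\Bigg\}\Bigg).
\]
\end{corollary}

\begin{remark}[Three regimes]\label{rem:regimes}
Before the cap at $V$, the rate has the following orders.
\begin{center}
\upshape
\begin{tabular}{ll}
\toprule
Oracle value & Minimax regret\\
\midrule
$V\le B$ & $\sqrt{KV}+V\sqrt{\log(1+d)/B}$\\[2pt]
$B\le V\le dB$ & $\sqrt{KV}+V\sqrt{\log(1+dB/V)/B}$\\[2pt]
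$V\ge dB$ & $\sqrt{(K+d)V}$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, the bandit rate and the classical OLP rate add. In the other two, the resource term can be of smaller order than the classical one. The regret is $o(V)$ whenever $K+d=o(V)$, even if $B$ is bounded.
\end{remark}

\section{Conclusion}

We found the minimax regret of joint configuration selection and admission control as a function of the number of configurations, the number of resources, the budget and the oracle value. The problem is as hard as a bandit problem with $K+D(V)$ arms and total value $V$. This is so against both the fluid oracle and the best informed online policy.

\paragraph{Limitations and future work.}
We have not optimized constants or run experiments, and the constant in Theorem~\ref{thm:lower} is very small. The upper bound holds for all parameters, but we prove it tight only for $K\ge2$ and $B\le T/2$. Some restriction on $B$ is needed, because the budgets never bind when $B\ge T$. We leave open the range $T/2<B<T$, as well as faster instance-dependent rates under regularity assumptions.

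\begin{thebibliography}{99}\small
\bibitem[Agrawal and Devanur(2015)]{ad2015} S.~Agrawal and N.~R. Devanur. Fast algorithms for online stochastic convex programming. In \emph{SODA}, 2015.
\bibitem[Agrawal et~al.(2014)]{awy2014} S.~Agrawal, Z.~Wang, and Y.~Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 62(4), 2014.
\bibitem[Audibert and Bubeck(2010)]{ab2010} J.-Y. Audibert and S.~Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{Journal of Machine Learning Research}, 11, 2010.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Badanidiyuru et~al.(2018)]{bks2018} A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{Journal of the ACM}, 65(3), 2018.
\bibitem[Balseiro et~al.(2023)]{balseiro2023} S.~R. Balseiro, H.~Lu, and V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 71(1), 2023.
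\bibitem[Braverman et~al.(2026)]{braverman2026} M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
\bibitem[Devanur et~al.(2019)]{djsw2019} N.~R. Devanur, K.~Jain, B.~Sivan, and C.~A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. \emph{Journal of the ACM}, 66(1), 2019.
\bibitem[Gupta and Molinaro(2016)]{gm2016} A.~Gupta and M.~Molinaro. How the experts algorithm can help solve LPs online. \emph{Mathematics of Operations Research}, 41(4), 2016.
\bibitem[Gupta and Radovanovi\'c(2020)]{gr2020} V.~Gupta and A.~Radovanovi\'c. Interior-point-based online stochastic bin packing. \emph{Operations Research}, 68(5), 2020.
\bibitem[Immorlica et~al.(2022)]{immorlica2022} N.~Immorlica, K.~A. Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. \emph{Journal of the ACM}, 69(6), 2022.
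\bibitem[Kanoria and Qian(2019)]{kq2019} Y.~Kanoria and P.~Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. arXiv:1903.02764, 2019.
\bibitem[Kesselheim et~al.(2014)]{kesselheim2014} T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. In \emph{STOC}, 2014.
\bibitem[Kleinberg(2005)]{kleinberg2005} R.~Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. In \emph{SODA}, 2005.
\bibitem[Li and Zhang(2026)]{lizhang2026} M.~Li and J.~Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.
\bibitem[Li and Ye(2022)]{liye2022} X.~Li and Y.~Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 70(5), 2022.
\bibitem[Lyu(2026)]{lyu2026} J.~Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263, 2026.
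\bibitem[Molina et~al.(2023)]{molina2023} M.~Molina, N.~Gast, P.~Loiseau, and V.~Perchet. Trading-off price for data quality to achieve fair online allocation. In \emph{NeurIPS}, 2023.
\bibitem[Shen et~al.(2026)]{shen2026} O.~Shen, H.~Xu, P.~Glynn, Y.~Ye, and P.~Jaillet. A two-layer framework for joint online configuration selection and admission control. arXiv:2602.07663, 2026.
\end{thebibliography}

\appendix
\bigskip
\noindent\textbf{Roadmap.} Appendix~\ref{app:oracle} proves Lemmas~\ref{lem:oracle} and~\ref{lem:D}. Appendix~\ref{app:upper} proves the upper bounds, and Appendix~\ref{app:lower} proves the lower bound. We use the following inequalities without comment: $e^x\le1+x+x^2$ for $|x|\le1$; \ $-\log(1-x)\le x/(1-x)$ for $0\le x<1$; \ and $x_+\le e^{sx}/(es)$ for $s>0$. We write $x_-=(-x)_+$.

\section{Oracle and Effective Dimension Proofs}\label{app:oracle}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
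For (i), take expectations in $(r-\langle\bp,\bu\rangle)_+\ge(r-\langle\bp,\bu\rangle)x_\theta(r,\bu)$, average with weights $\bw$, and use the constraint in \eqref{eq:fluid}.

For (ii), let $n_\theta$ be the expected number of periods $t\le\tau$ with $\theta_t=\theta$. Let $Q_\theta(S)$ be the expected number of those periods in which the request lies in $S$ and is admitted. Assumption~\ref{as:iid} gives $Q_\theta\le n_\theta\cD_\theta$. Since $\sum_\theta n_\theta\le\gamma T$, some $\bw\in\Delta_K$ has $\gamma Tw_\theta\ge n_\theta$ for all $\theta$. Then $Q_\theta$ has a density $x_\theta\in[0,1]$ with respect to $\gamma Tw_\theta\cD_\theta$. The objective and the consumption of $(\bw,\{x_\theta\})$ in \eqref{eq:fluid} are $1/\gamma$ times the expected reward and consumption of the policy. So this solution is feasible, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
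The cases $B=0$ and $v=0$ are immediate. Otherwise put $x=dB/v$, so that $D(v)=d\log(1+x)/x$. This is at most $d$ and decreases in $x$. The second bound follows from $1+x\le(1+d)(1+B/v)$. Finally, if $\eps^2\ge D(v)/v$, then $\eps^2B\ge\log(1+x)$, and $de^{-\eps^2B}\le d/(1+x)\le d\log(1+x)/x$.
\end{proof}

\section{Regret Proofs for Theorems~\ref{thm:fixed} and~\ref{thm:main}}\label{app:upper}

\subsection{Setup}

Steps 1--4 concern Algorithm~\ref{alg:fixed} with a fixed $\eps\in(0,1/4]$ and a stopping time $\tau\le T$. Define
\[
p_{t,i}:=-\phi'(q_{t,i}),\qquad \xi:=\frac{\one\{\eps^2B<1\}}{\eps},\qquad \bar p_{t,i}:=\frac{(1+\eps)p_{t,i}+\xi}{1-\eps}.
\]
Let $c_t(\bu):=\Phi(\bq_t-\bu)-\Phi(\bq_t)$. The expected gain of configuration $\theta$ in period $t$ is $\mu_{t,\theta}:=\E_\theta[(r-c_t(\bu))_+]$, where only $(r,\bu)$ is integrated. All these quantities are $\cF_{t-1}$-measurable. The prices are bounded because $q_{t,i}\ge\beta$.

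\subsection{Step 1: Comparing the Toll with a Linear Price}

\begin{lemma}[Linearization]\label{lem:toll}
For all $t$ and $\theta$, $\mu_{t,\theta}\ge g_\theta(\bar\bp_t)$.
\end{lemma}

\begin{proof}
Drop the index $t$. Since $r\le1$, it suffices to show that $c(\bu)\le\langle\bar\bp,\bu\rangle$ for every possible request with $\langle\bar\bp,\bu\rangle<1$. For such a request put
\[
f_i:=p_i\,\frac{e^{\lambda u_i}-1}{\lambda}=\frac1\eps\cdot\frac{e^{\lambda u_i}-1}{e^{\lambda q_i}-1}.
\]
If $\eps^2B\ge1$, then $\lambda u_i=\eps Bu_i\le\eps$, so $f_i\le(1+\eps)p_iu_i$. If $\eps^2B<1$, then $\lambda=\xi$, and $\bar p_iu_i<1$ gives both $\lambda u_i\le1$ and $p_iu_i\le1$. Hence $f_i\le p_iu_i(1+\lambda u_i)\le(p_i+\xi)u_i$.

In both cases $f_i\le(1-\eps)\bar p_iu_i\le1$. In particular $\eps f_i<1$, which means $u_i<q_i$. Therefore
\[
\phi(q_i-u_i)-\phi(q_i)=-\frac1\eps\log\frac{e^{\lambda q_i}-e^{\lambda u_i}}{e^{\lambda q_i}-1}=-\frac1\eps\log(1-\eps f_i)\le\frac{f_i}{1-\eps}\le\bar p_iu_i .
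\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Step 2: Configuration Selection}

\begin{lemma}[Gain of the first layer]\label{lem:inf}
For every $\bw\in\Delta_K$,
\[
\E\sum_{t\le\tau}y_t\ \ge\ \frac1{1+\eps}\,\E\sum_{t\le\tau}\sum_\theta w_\theta\mu_{t,\theta}-\frac{2K}\eps .
\]
\end{lemma}

\begin{proof}
Define
\[
F(\bG):=\min_{\nu>\max_\theta G_\theta}\Big\{\nu+\frac1{\eta^2}\sum_\theta\frac1{\nu-G_\theta}\Big\}.
\]
Then $F(\bG)\ge\max_\theta G_\theta$ and $F(\mathbf 0)=2\sqrt K/\eta=2K/\eps$. The expression in braces is convex in $\nu$, and line~\ref{line:nu} of Algorithm~\ref{alg:fixed} is its first-order condition. So $\nu_t$ attains $F(\bG_{t-1})$.

Write $z=z_{t,\theta_t}$. In period $t$ only coordinate $\theta_t$ changes. It increases by $\hat y=y_t/(z+\eta\sqrt z)$, which is less than $1/(\eta\sqrt z)=\nu_t-G_{t-1,\theta_t}$. Thus $\nu_t$ is admissible in the definition of $F(\bG_t)$, and
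\[
F(\bG_t)-F(\bG_{t-1})\le\frac{z\hat y}{1-\eta\sqrt z\,\hat y}=\frac{z\,y_t}{z+\eta\sqrt z\,(1-y_t)}\le y_t .
\]
It follows that $\sum_{t\le\tau}y_t\ge G_{\tau,\theta}-2K/\eps$ for every $\theta$, on every sample path.

By Cauchy--Schwarz, $\sum_{\theta'}\omega_{t,\theta'}\le1+\eta\sqrt K=1+\eps$. Hence
\[
\E[G_{t,\theta}-G_{t-1,\theta}\mid\cF_{t-1}]=\frac{\mu_{t,\theta}}{\sum_{\theta'}\omega_{t,\theta'}}\ge\frac{\mu_{t,\theta}}{1+\eps}.
\]
Multiply by the $\cF_{t-1}$-measurable indicator of $\{t\le\tau\}$, take expectations, sum over $t$, and average over $\theta$ with weights $\bw$.
\end{proof}

\subsection{Step 3: Accounting for the Tolls}

\begin{lemma}[Reward decomposition]\label{lem:account}
On every sample path,
\[
\sum_{t\le\tau}r_tx_t\ge\sum_{t\le\tau}\big(y_t+\beta\|\bp_t\|_1\big)-\Phi(\bs_0).
\]
Moreover, $\Phi(\bs_0)+d\xi\le5d\,e^{-\eps^2B}/\eps$.
\end{lemma}

\begin{proof}
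Whether or not the request is admitted, $r_tx_t=y_t+\Phi(\bs_t)-\Phi(\bq_t)$. Convexity at $\bq_t=\bs_{t-1}+\beta\one$ gives $\Phi(\bs_{t-1})\ge\Phi(\bq_t)+\beta\|\bp_t\|_1$. Therefore
\[
r_tx_t\ge y_t+\beta\|\bp_t\|_1+\Phi(\bs_t)-\Phi(\bs_{t-1}).
\]
Summing and using $\Phi\ge0$ proves the first claim.

For the second, $\Phi(\bs_0)\le d/(\eps(e^{\lambda\eps}-1))$, where $\lambda\eps=\max\{\eps^2B,1\}$. If $\eps^2B\ge1$, then $\xi=0$ and this bound is at most $2de^{-\eps^2B}/\eps$. Otherwise
\[
\Phi(\bs_0)+d\xi\le\frac{e}{e-1}\cdot\frac d\eps\le\frac{e^2}{e-1}\cdot\frac{d\,e^{-\eps^2B}}{\eps},
\]
and $e^2/(e-1)<5$.
\end{proof}

\subsection{Step 4: Combining the Two Layers}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix a feasible solution of \eqref{eq:fluid} with mixture $\bw$ and value $v'$. By Lemmas~\ref{lem:toll} and~\ref{lem:oracle}(i), $\sum_\theta w_\theta\mu_{t,\theta}\ge(v'-\|\bar\bp_t\|_1)/T$. The left side is nonnegative, so we may multiply the right side by
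\[
\gamma:=\frac{(1-\eps)^2}{1+\eps}\in[1-3\eps,\,1].
\]
Since $\gamma\|\bar\bp_t\|_1\le(1-\eps)\|\bp_t\|_1+d\xi$ and $\beta=(1-\eps)/T$, we obtain
\[
\sum_\theta w_\theta\mu_{t,\theta}+\beta\|\bp_t\|_1\ge\frac{(1-3\eps)v'-d\xi}{T}.
\]
Lemmas~\ref{lem:inf} and~\ref{lem:account} now give
\begin{align*}
\E\sum_{t\le\tau}r_tx_t
&\ge\frac1{1+\eps}\,\E\sum_{t\le\tau}\Big(\sum_\theta w_\theta\mu_{t,\theta}+\beta\|\bp_t\|_1\Big)-\frac{2K}\eps-\Phi(\bs_0)\\
&\ge(1-4\eps)\,v'\,\frac{\E[\tau]}T-d\xi-\frac{2K}\eps-\Phi(\bs_0)
\ \ge\ (1-4\eps)\,v'\,\frac{\E[\tau]}T-\Psi(\eps).
\end{align*}
Taking the supremum over $v'$ proves \eqref{eq:fixed}.

For the second statement, let $\eps^*=\sqrt{(K+D(v))/v}$. If $\eps^*>1/4$, the claimed bound $9\eps^*v$ exceeds $V$. Otherwise take $\tau=T$. By Lemma~\ref{lem:D}, the regret is at most $4\eps^*v+5(K+D(v))/\eps^*=9\eps^*v$.
\end{proof}

\subsection{Step 5: Tuning the Accuracy}

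\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret never exceeds $V$, and we may assume $V>0$. Let $J$ be the least $j\ge0$ with $\eps_j>1/8$. For $0\le j\le J$, let $E_j$ be the event that trials $0,\dots,j-1$ all fail to reach their thresholds. For $j<J$, let $S_j=E_j\setminus E_{j+1}$ be the event that trial $j$ is run and succeeds. Each copy of Algorithm~\ref{alg:fixed} starts afresh at a stopping time. So Theorem~\ref{thm:fixed} and Lemma~\ref{lem:oracle}(ii) apply to it conditionally on the past.

\emph{The final run.} On $S_j$, the trials take fewer than $2^{j+1}=2\eps_jT$ periods in total. By \eqref{eq:fixed}, the conditional regret is at most
\[
V-(1-4\eps_j)(1-2\eps_j)V+\Psi(\eps_j)\le6\eps_jV+\Psi(\eps_j).
\]
On $E_J$ the regret is $V\le8\eps_JV$.

\emph{Early success is rare.} Trial $j$ lasts at most $\eps_jT$ periods, and by \eqref{eq:feasible} its recorded consumption is at most $2\eps_j\one$. By Lemma~\ref{lem:oracle}(ii), its expected recorded reward is at most $2\eps_jV$. Markov's inequality gives $\Psi(\eps_j)\Pr(S_j)\le2\eps_jV\Pr(E_j)$. Together with the previous paragraph, this yields
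\begin{equation}\label{eq:sum}
\Reg(T)\le8\sum_{j=0}^J\eps_jV\Pr(E_j).
\end{equation}

\emph{Late failure is rare.} The recorded reward of trial $j<J$ is at most $\Psi(\eps_j)+1\le\frac32\Psi(\eps_j)$. Its length is a stopping time, which equals $\eps_jT$ if the trial fails. Since $1-4\eps_j\ge\frac12$, inequality \eqref{eq:fixed} gives $\eps_jV\Pr(E_{j+1})\le5\Psi(\eps_j)$. Shifting the index, we get
\begin{equation}\label{eq:late}
\eps_jV\Pr(E_j)\le10\,\Psi(\eps_j/2)
\end{equation}
for $1\le j\le J$. This also holds for $j=0$, where the left side is $V/T\le1$.

\emph{Summation.} Fix any $\eps>0$. The terms of the sum in \eqref{eq:sum} with $\eps_j<2\eps$ add up to at most $4\eps V$. The function $x\Psi(x)$ is nonincreasing, so for the other terms $\Psi(\eps_j/2)\le(2\eps/\eps_j)\Psi(\eps)$. By \eqref{eq:late}, they add up to at most $20\Psi(\eps)$. Hence
\[
\Reg(T)\le32\,\eps V+160\,\Psi(\eps).
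\]
Take $\eps=5\sqrt{(K+D(V))/V}$. Lemma~\ref{lem:D} gives $\Psi(\eps)\le5(K+D(V))/\eps$, so each of the two terms is at most $160\sqrt{(K+D(V))V}$.
\end{proof}

\section{Lower Bound Proof for Theorem~\ref{thm:lower}}\label{app:lower}

Fix a policy $\pi$, and call $\Von-\E[R_T^\pi]$ its \emph{gap} on an instance.

\subsection{Step 1: The Cost of Learning the Configuration}

This step is the argument of \citet{auer2002} with small means.

\begin{lemma}\label{lem:bandit}
Some instance with $V\le5v/8$ has gap at least $\frac1{32}\min\{v,\sqrt{Kv}\}$.
\end{lemma}

\begin{proof}
Let $\ba=\mathbf 0$, $\mu=v/(2T)\le\frac12$ and $\delta=\frac14\min\{1,\sqrt{K/v}\}$. In instance $0$, all rewards are Bernoulli$(\mu)$. Let $n_\theta$ count the selections of $\theta$, and fix $\theta$ with $\E_0[n_\theta]\le T/K$. Instance $1$ raises the mean of this configuration to $\mu'=(1+\delta)\mu\le5/8$, so it has $V=\Von=\mu'T\le5v/8$.

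The divergence from Bernoulli$(\mu)$ to Bernoulli$(\mu')$ is at most $(\mu'-\mu)^2/(\mu'(1-\mu'))\le4\delta^2\mu$. The chain rule and Pinsker's inequality give
\[
\E_1[n_\theta]\le\frac TK+T\sqrt{2\delta^2\mu\,\frac TK}=\frac TK+T\delta\sqrt{\frac vK}\le\frac{3T}4 .
\]
The gap on instance $1$ is therefore at least $\delta\mu T/4=\delta v/8$.
\end{proof}

\subsection{Step 2: The Cost of Learning Which Resources Bind}

Let $A:=2^{40}$.

\begin{lemma}\label{lem:gadget}
Let $m,\ell\ge1$ be integers, let $\rho\in(0,1]$, and let $N$ be a real number, with
\[
m2^\ell\le d,\qquad N\ge\max\{2B,A\ell\},\qquad mN\le T .
\]
Then some instance with $V\le\rho mN$ has gap at least $2^{-12}\rho\,mN\sqrt{\ell/N}$.
\end{lemma}

\begin{proof}
\textbf{The instances.} Put
\[
M=\frac N{2\ell},\qquad \delta=8\sqrt{\frac\ell N}\le2^{-17},\qquad C=N\Big(\frac58-\frac\delta4\Big).
\]
Then $\delta^2M=32$ and $B\le N/2\le C\le N$. We describe requests by \emph{sizes} in $[0,1]$, and let the consumption be $B/C\le1$ times the size. Each resource then has room for a total size of $C$.

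The resources are the pairs $(k,\alpha)$ with \emph{group} $k\in\{1,\dots,m\}$ and $\alpha\in\{\pm1\}^\ell$. Any further resources are unused. An instance is indexed by $\sigma\in\{\pm1\}^{m\times\ell}$, and all its configurations have the same distribution. A request of group $k$ uses only the resources of group $k$. Its possible types are listed below, where $j\in\{1,\dots,\ell\}$ and $\zeta\in\{\pm1\}$.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & Reward & Size on $(k,\alpha)$ & $T\times{}$probability\\
\midrule
filler & $\rho$ & $1$ & $N/2$\\
firm $(j,\zeta)$ & $\rho$ & $(3+\zeta\alpha_j)/4$ & $M/2-2\delta M\,\one\{\zeta\ne\sigma_{kj}\}$\\
optional $(j,\zeta)$ & $3\rho/4$ & $(3+\zeta\alpha_j)/4$ & $\delta M$\\
\bottomrule
\end{tabular}
\end{center}
Each group has total probability $N/T$. With the remaining probability the request is $(0,\mathbf 0)$. Thus $V\le T\,\E[r]\le\rho mN$. Only the probabilities of the firm types depend on $\sigma$.

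Call $(k,\sigma_k)$ the \emph{critical} resource of group $k$. The \emph{net reward} of a request is its reward minus $\rho$ times its size on the critical resource of its group. Fillers have net reward $0$, and firm requests have net reward $0$ or $\rho/2$. An optional request has net reward $\rho/4$ if $\zeta\ne\sigma_{kj}$ and $-\rho/4$ otherwise.

The \emph{targets} are the firm requests and the optional requests with $\zeta\ne\sigma_{kj}$. The expected total size of the targets of one group on its critical resource is
\begin{equation}\label{eq:load}
\ell\Big[\frac M2+\frac12\Big(\frac M2-\delta M\Big)\Big]=C-\frac N4 .
\end{equation}
Let $U$ be $m\rho C$ plus the expected total net reward of all targets. It does not depend on $\sigma$.

\medskip\noindent\textbf{The learner.} A \emph{mistake} is the rejection of an optional target or the admission of an optional non-target. The admitted size on each critical resource is at most $C$, so
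\[
\E_\sigma[R_T^\pi]\le U-\frac\rho4\,\E_\sigma[\text{number of mistakes}].
\]
Let $\sigma'$ differ from $\sigma$ only in entry $(k,j)$. The divergence between the two laws of one request is
\[
\frac{2\delta M}T\log\frac1{1-4\delta}\le\frac{16\delta^2M}T=\frac{512}T .
\]
Suppose that $t-1\le T/1024$. By Pinsker's inequality, the two laws of the first $t-1$ requests, together with the policy's random seed, are within total variation $1/2$.

These data determine the decision that $\pi$ would take in period $t$ on an optional request $(j,\zeta)$ of group $k$. The correct decision is opposite under $\sigma$ and $\sigma'$. Given that this request arrives, the two probabilities of a mistake therefore average at least $1/4$. There are at least $T/1024$ such periods. For uniformly random $\sigma$, the expected number of mistakes on the pair $(k,j)$ is thus at least
\[
\frac T{1024}\cdot\frac{2\delta M}T\cdot\frac14=\frac1{64\delta}.
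\]
Summing over $(k,j)$ shows that, for some $\sigma$,
\begin{equation}\label{eq:learner}
\E_\sigma[R_T^\pi]\le U-\frac{\rho m\ell}{256\,\delta}.
\end{equation}

\medskip\noindent\textbf{An informed policy.} This policy \emph{marks} some requests and admits each marked request that fits. It treats the groups separately, so fix a group $k$. Let $X_t$ be the total size, on the critical resource, of the requests marked by time $t$, minus $tC/T$. Every target is marked. A filler arriving in period $t$ is marked if and only if $X_{t-1}<0$.

We first bound $X_T$. Let $\gamma=N/T\le1$ and $Z_t=X_t-X_{t-1}$. Then $|Z_t|\le1$ and $\E[Z_t^2\mid\cF_{t-1}]\le\E[\,|Z_t|\mid\cF_{t-1}]\le2\gamma$. By \eqref{eq:load}, $\E[Z_t\mid\cF_{t-1}]$ equals $-\gamma/4$ if $X_{t-1}\ge0$ and $\gamma/4$ otherwise. For either choice of sign, it follows that
\[
\E\big[e^{\pm X_t/16}\mid\cF_{t-1}\big]\le\Big(1-\frac\gamma{128}\Big)e^{\pm X_{t-1}/16}+\frac\gamma{32}.
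\]
Indeed, when $\pm Z_t$ has negative conditional mean, the exponential is multiplied in expectation by at most $1-\gamma/128$. Otherwise the factor is at most $1+3\gamma/128$, and $e^{\pm X_{t-1}/16}\le1$. Induction gives $\E[e^{\pm X_T/16}]\le4$, and hence
\begin{equation}\label{eq:X}
\E[(X_T)_+]\le24,\qquad\E[(X_T)_-]\le24 .
\end{equation}

Next we bound the load on the other resources. Let $Y_j$ be the sum of $\zeta\sigma_{kj}$ over all targets of group $k$ with index $j$. It is a sum of $T$ independent variables in $\{-1,0,1\}$, each with mean $\delta M/T$ and second moment at most $M/T$. So $\E[e^{-\delta Y_j/2}]\le e^{-\delta^2M/4}=e^{-8}$, and
\begin{equation}\label{eq:Y}
\E[(Y_j)_-]\le e^{-8}/\delta .
\end{equation}
The total marked size on resource $(k,\alpha)$ is
\[
C+X_T+\frac14\sum_j(\alpha_j\sigma_{kj}-1)Y_j\ \le\ C+(X_T)_++\frac12\sum_j(Y_j)_- .
\]

The first marked request of the group that does not fit takes the marked size on some resource above $C$. Every later marked request of the group adds at least $1/2$ on that resource. So at most $1+2(X_T)_++\sum_j(Y_j)_-$ marked requests are rejected, each with reward at most $\rho$.

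The total reward of the marked requests of the group is $\rho(C+X_T)$ plus the net reward of its targets. Using \eqref{eq:X} and \eqref{eq:Y} and summing over groups, we get
\[
\Von\ge U-\rho m\Big(73+\frac{\ell e^{-8}}\delta\Big)\ge U-\frac{\rho m\ell}{512\,\delta}.
\]
The last step uses $e^{-8}\le1/1024$ and $73\le\ell/(1024\delta)$. By \eqref{eq:learner}, the gap is at least $\rho m\ell/(512\delta)=2^{-12}\rho\,mN\sqrt{\ell/N}$.
\end{proof}

\subsection{Step 3: Choosing the Parameters}

\begin{lemma}\label{lem:choice}
If $D:=D(v)\ge2$ and $v\ge A$, then some instance with $V\le v/2$ has gap at least $2^{-34}\min\{v,\sqrt{Dv}\}$.
\end{lemma}

\begin{proof}
Note that $d\ge D\ge2$. Set
\[
N=\max\Big\{2B,\frac{2v}d,A\Big\},\qquad m=\max\Big\{1,\Big\lfloor\frac vN\Big\rfloor\Big\},\qquad \ell=\min\Big\{\Big\lfloor\log_2\frac dm\Big\rfloor,\Big\lfloor\frac NA\Big\rfloor\Big\}.
\]
Then $N\le T$ and $v/2\le mN\le\max\{v,N\}\le T$. Also $m\le d/2$, so $\ell\ge1$. Lemma~\ref{lem:gadget} applies with $\rho=v/(2mN)$ and gives an instance with $V\le v/2$ and gap at least $2^{-13}v\sqrt{\ell/N}$. It remains to show that
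\[
\frac\ell N\ge\min\Big\{\frac1{2A},\frac D{8v}\Big\}.
\]
If $\ell=\lfloor N/A\rfloor$, which includes the case $N=A$, then $\ell/N\ge1/(2A)$. If $N=2v/d$, then $\ell/N\ge d/(2v)\ge D/(2v)$.

In the remaining case, $N=2B$ and $d/m<2^{\ell+1}$. Since $m\le\max\{1,v/B\}$, we have $dB/v\le2^{\ell+1}\max\{1,B/v\}$. Therefore
\[
\log\Big(1+\frac{dB}v\Big)\le\log(1+2^{\ell+1})+\log\max\Big\{1,\frac Bv\Big\}\le2\ell+\frac Bv .
\]
Multiplying by $v/B$ gives $D\le4\ell v/N+1$. As $D\ge2$, we conclude that $\ell/N\ge D/(8v)$.
\end{proof}

\subsection{Step 4: Combining the Two Costs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L_1=\min\{v,\sqrt{Kv}\}$ and $L_2=\min\{v,\sqrt{D(v)v}\}$. The rate in the theorem is at most $2\max\{L_1,L_2\}$. If $D(v)<2$ or $v<A$, then $L_2\le2^{20}L_1$, and Lemma~\ref{lem:bandit} suffices. Otherwise we use the better of Lemmas~\ref{lem:bandit} and~\ref{lem:choice}. In all cases we obtain an instance with $V\le5v/8$ and gap at least $2^{-34}\max\{L_1,L_2\}$.

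To make the rewards conditionally continuous, replace $r$ by $(1-\iota)r+\iota W$ throughout the finite families above. Here $W$ is independent and uniform on $[0,1]$, and $\iota>0$ is small. This changes the reward of any sequence of decisions, and the value $V$, by at most $\iota T$. A policy for the perturbed instances can be run on the original ones by drawing $W$ itself. Conversely, the original rewards take finitely many values, so for small $\iota$ an informed policy can recover them from the perturbed ones. Every policy therefore has a perturbed instance with $V\le5v/8+\iota T$ and gap at least $2^{-34}\max\{L_1,L_2\}-2\iota T$. Taking $\iota$ small enough proves the theorem with $c=2^{-36}$.
\end{proof}

\end{document}
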